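\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ep}{\epsilon}

\title{The Price of an Offline Guide in\\ Online Submodular Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Online Submodular Bipartite Matching (OSBM), vertices drawn i.i.d.\ from a known distribution must be matched on arrival, and the reward is a monotone submodular function of the matched edges. Dickerson, Sankararaman, Srinivasan and Xu obtained the asymptotic competitive ratio $(1-1/e)^2\approx0.3996$. Their algorithm studies the objective offline, condenses it into a fractional matching, and never evaluates it again. We ask how far this design can be pushed. Let $U$ be the offline side and $E$ the edge set. We prove that no algorithm is $0.554$-competitive if its offline phase hands over $o(|E|^2)$ bits and its online phase makes at most $|U|^{\delta}$ value queries per round, for a constant $\delta>0$. The bound is unconditional, and both phases may use unlimited computation. The hard instances are \emph{two-tier markets}, in which large pools of offline vertices are shared by flexible arrivals and rare single-neighbor arrivals. For this class we also give a polynomial-time algorithm that queries the objective online and is $0.58$-competitive for every monotone submodular objective. In these markets, therefore, a small offline guide provably lowers the worst-case ratio.
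\end{abstract}

\section{Introduction}

Since the work of \citet{fmmm}, most algorithms for online matching with known i.i.d.\ arrivals have had two phases. An offline phase solves a mathematical program, and an online phase follows its solution. For linear objectives this division costs nothing, because one weight per edge describes the whole objective.

\citet{dssx} brought the two-phase design to submodular objectives, in order to model diversity together with relevance. They point out a practical benefit over the greedy heuristic: their algorithms avoid its many oracle calls while a user is waiting. However, a submodular function has no short description in general, so the offline phase must discard information. This paper shows that the discarded information matters.

\xhdr{Main model.} An instance of OSBM consists of a simple bipartite graph $G=(U,V,E)$, a horizon $T$, probabilities $(p_v)_{v\in V}$ with sum at most $1$, and a monotone submodular function $f:2^E\to\mathbb{R}_+$ with $f(\emptyset)=0$. In each of $T$ independent rounds, type $v$ arrives with probability $p_v$, and nothing arrives with the remaining probability. The \emph{rate} $r_v=Tp_v$ is at most $1$. An arrival is at once either rejected or matched to a free neighbor, and matches are final. We write $\ALG$ for the value under $f$ of the algorithm's edges, and $\OPT$ for the best value in hindsight. An algorithm is $\alpha$-competitive if $\E[\ALG]\ge\alpha\,\E[\OPT]$ on every instance.

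\begin{question}\label{q:main}
How large can the competitive ratio for OSBM be if the online phase relies on a compact guide and few oracle calls? Can unrestricted online calls achieve more?
\end{question}

\xhdr{Our contributions.} First, we show that the ratio stays below $0.554$ when the guide has $o(|E|^2)$ bits and each round uses at most $|U|^\delta$ value queries (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). The bound covers both algorithms of \citet{dssx}, whatever program is solved offline. It also covers every policy that decides from the round, the arriving type and the set of free vertices. For linear objectives, that family contains an optimal policy. The bound holds in the regime $|U|=o(\sqrt T)$, $|V|\gg|U|$ of their main theorem.

Second, we show that the guide itself causes a loss. Our hard instances are two-tier markets (Definition~\ref{def:tier}). On all such markets with a small enough parameter, a polynomial-time algorithm with online queries is $0.58$-competitive (Theorem~\ref{thm:alg}). The two theorems separate the worst-case ratios of the two kinds of algorithm on one class of instances.

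We also observe that $(1-1/e)^2$ is the exact worst-case ratio of their algorithm MMP-ALG, in the same asymptotic regime, when its program is solved to optimality (Example~\ref{ex:tight}).

\xhdr{Related work.} We know of two earlier upper bounds that apply to OSBM. \citet{kpv} show that polynomial-time algorithms cannot beat $1-1/e\approx0.632$ for online submodular welfare with i.i.d.\ items unless $\mathrm{NP}=\mathrm{RP}$, and \citet{dssx} reduce that problem to OSBM. Without complexity assumptions, the bounds come from linear objectives. \citet{hsy} proved $0.703$, and \citet{aa} recently placed the optimal linear ratio between $0.7002$ and $0.70147$. These bounds allow online queries. We know of no earlier bound that exploits the two-phase structure.

Several of our ingredients are borrowed. The conflict between rare single-neighbor arrivals and flexible arrivals appears in the instance of \citet{hsy}. Groups that can be completed only in hindsight go back to \citet{bik}. They are used with coverage functions by \citet{abhkm}, who credit Udwani and Wajc, to prove an unconditional $1-1/e$ bound for the submodular secretary problem. Our product $Q$ is a partition system in the style of \citet{feige}. Removing advice by running many independent executions is a known method for time--space tradeoffs \citep{imp,cglq}. The analysis of our algorithm extends the i.i.d.\ greedy analysis of \citet{kpv}, and conditions the offline optimum on part of the arrivals, as in \citet{tww}. Lower bounds for sketching submodular functions \citep{bh,bdfknr} concern the estimation of values, which a guide need not support. The main new ingredient here is the objective \eqref{eq:D}.

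\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, $S+o=S\cup\{o\}$ and $g(o\mid S)=g(S+o)-g(S)$.

\begin{definition}[Guided algorithm]
A \emph{$(B,k)$-guided algorithm} has two phases. The offline phase sees the entire instance and outputs a string of at most $B$ bits, the \emph{guide}. The online phase knows $G$, $(p_v)$, $T$, the guide and its own history. In each round it may query $f$ on at most $k$ arbitrary subsets of $E$, and it has no other access to $f$. Both phases may be randomized, and their time and memory are unlimited.
\end{definition}

\begin{definition}[Two-tier market]\label{def:tier}
An instance is \emph{$\eta$-two-tier} if $T\ge|U|$ and it is given with the following structure.
\begin{enumerate}
\item $U$ is partitioned into \emph{pools}, each of size at least $1/\eta$.
\item $V$ is partitioned into \emph{dedicated} types $V_D$ and \emph{flexible} types $V_F$. A dedicated type has one neighbor, and the dedicated types adjacent to any one vertex have total rate at most $\eta$. The neighborhood of a flexible type is a union of pools.
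\item An \emph{option} is either a dedicated type, or a flexible type paired with an adjacent pool. Let $\pi$ map each edge to its option. Then $f(M)=g(\pi(M))$ for a monotone submodular function $g$ on the options with $g(\emptyset)=0$.
\end{enumerate}
\end{definition}

Every such $g$ yields a monotone submodular $f$. As an illustration, a pool may be a category of ad slots. Most requests accept any slot of a suitable category, while an occasional request needs one particular slot.

\section{Challenges and Main Techniques}

Let $F$ be the multilinear extension of $f$. MMP-ALG approximately maximizes $F(x)$ over $x\ge0$ subject to $\sum_{e\ni v}x_e\le r_v$ and $\sum_{e\ni u}x_e\le1$. Online, it offers an arrival of $v$ the edge $e\ni v$ with probability $x_e/r_v$. This particular guide is easy to mislead.

\begin{example}\label{ex:tight}
Let $|U|=1$, and let $f(M)$ be the largest weight in $M$. Type $0$ has rate $1$ and weight $W\in(1-1/e,1)$. Types $1,\dots,K$ have weight $1$ and a rate $r$ so small that $e^{-1/(1-r)}>1-W$. For feasible $x$,
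\[
1-F(x)=(1-Wx_0)\prod_{i\ge1}(1-x_i)\ \ge\ (1-Wx_0)\,e^{-(1-x_0)/(1-r)} .
\]
The right side is log-concave in $x_0$, equals $1-W$ at $x_0=1$, and is larger at $x_0=0$. Hence the unique maximizer of $F$ has $x_0=1$. With this guide, MMP-ALG earns $W(1-(1-1/T)^T)$, whereas $\E[\OPT]\ge1-e^{-Kr}$. The ratio comes arbitrarily close to $(1-1/e)^2$.
\end{example}

A better guide repairs this example. To defeat all small guides, we combine three losses.

\xhdr{Blocking.} Suppose that $|U|$ flexible arrivals are expected and the algorithm matches a fraction $y$ of them. Even if it does so as late as possible, dedicated arrivals find their neighbor free only a fraction $h=1-y^2/2$ of the time. The optimum serves nearly all arrivals of both kinds.

\xhdr{Overlap among flexible edges.} Flexible arrivals come in groups, and each edge carries a \emph{key}. Within a group, edges with the same key have additive value, and edges with different keys overlap. A common key can be found only in hindsight. If the flexible edges of the optimum are worth $b$, those of the algorithm are worth $1-e^{-by}$.

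\xhdr{Overlap with dedicated edges.} A dedicated arrival has one edge, so the algorithm cannot choose wrongly for it. We make the \emph{flexible} edges carry that choice. A random table specifies which flexible edges avoid overlap with which dedicated types. The optimum can avoid all such overlap. An algorithm that does not know the relevant entries earns only
\[
1-e^{-by}(1-\sigma h),
\]
where $\sigma=1-b$ is the value of the dedicated edges in the optimum. For $b=0.55$ and $h=1-y^2/2$, this is below $0.554$ for all $y\in[0,1]$. The table has $\Theta(|E|^2)$ entries, and the arrivals select a few of them at random, so a smaller guide rarely helps. The technical work is to realize this behavior with an exactly submodular function, and to show that a few queries cannot decode the guide.

\xhdr{What queries buy.} An algorithm that sees current marginal values can avoid overlap with the dedicated edges it already holds. Only future dedicated arrivals remain a risk, and few of those are left late in the horizon. This is the source of the ratio $0.58$.

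\section{Hard Instances}\label{sec:hard}

All proofs are in the supplementary materials.

\begin{theorem}\label{thm:hard}
For every $\eta>0$ there is a constant $d$ with the following property. For every integer $k\ge1$ there is $n\le(2k)^d$, and for every $T\ge2n$ there are $\gamma>0$ and a family of graphs with arrival probabilities, with $|U|=n$ and $|E|\to\infty$. On each of these graphs, every $(\gamma|E|^2,k)$-guided algorithm has
\[
\E[\ALG]<0.554\,\E[\OPT]
\]
for some objective $f$ that makes the instance $\eta$-two-tier.
\end{theorem}

\begin{corollary}\label{cor:hard}
For every $\eta>0$ there is $\delta>0$ such that no algorithm of the following kinds is $0.554$-competitive, even on $\eta$-two-tier instances with $|U|=o(\sqrt T)$.
\begin{enumerate}
\item[(a)] Algorithms with a guide of $o(|E|^2)$ bits and at most $|U|^\delta$ queries per round.
\item[(b)] Algorithms that preprocess $f$ arbitrarily and then decide by a randomized function of the round, the arriving type and the set of free vertices.
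\end{enumerate}
\end{corollary}

The algorithms MMP-ALG and CR-ALG of \citet{dssx}, and their heuristic NEG-CR, are all of kind (b).

\xhdr{Parameters.} Let $\ep=\min\{\eta,10^{-5}\}$, $b=0.55$ and $\sigma=0.45$. Let $s$ be the least multiple of $11$ with $s\ge\ep^{-2}$, so that $s/b$ is an integer. Put
\[
\Lambda=\lceil3s\ln(1/\ep)\rceil,\qquad P=\lceil s^2(k\Lambda+1)/\ep\rceil,\qquad n=s^2P^{2s},\qquad\Gamma=n/s .
\]
Fix $T\ge2n$. A last parameter $N$ tends to infinity while all the others stay fixed.

\xhdr{The graph.} For each \emph{key} $\kappa\in[P]^s$ and each \emph{tag} $\ell\in[P]^s$ there is a pool $(\kappa,\ell)$ of $s^2$ vertices. Thus $|U|=n$.

Each offline vertex has $N$ dedicated types of rate $s/(nN)$. A flexible type is a triple $(c,z,i)\in[\Gamma]\times[P]\times[N]$ of a \emph{group}, a \emph{symbol} and an \emph{index}, and it has rate $s/(PN)$. It is adjacent to pool $(\kappa,\ell)$ exactly when $z$ is an entry of $\kappa$.

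In expectation there are $s$ dedicated arrivals, $s$ flexible arrivals in each group, and $n$ flexible arrivals in all. Each of $|V_D|$, $|V_F|$ and $|E|$ is $\Theta(N)$.

\xhdr{The objective.} Fix a table $\beta:V_D\times V_F\to[P]$. A flexible option $(v,\kappa,\ell)$ is \emph{compatible} with $a\in V_D$ if $\beta(a,v)$ is an entry of $\ell$. Let $A\subseteq V_D$, and let $S$ be a set of flexible options from one group. Write $S_\kappa$ for the members of $S$ with key $\kappa$, and $S^a$ for the members that are \emph{not} compatible with $a$. Define
\begin{equation}\label{eq:D}
Q(S)=\prod_{\kappa}\Big(1-\frac{b|S_\kappa|}{s}\Big)^{+},\qquad
D(A,S)=Q(S)-\frac{\sigma}{s}\sum_{a\in A}Q(S^a).
\end{equation}
A set of options with dedicated part $A$, and with part $S(c)$ in group $c$, has value
\[
g_\beta=\frac1\Gamma\sum_{c\in[\Gamma]}\Big(1-\max\{\ep,\,D(A,S(c))\}\Big).
\]

\begin{lemma}\label{lem:sub}
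The function $g_\beta$ is monotone and submodular, and $g_\beta(\emptyset)=0$. This remains true for an arbitrary compatibility relation.
\end{lemma}

The instance with objective $g_\beta\circ\pi$ is therefore $\eta$-two-tier. Below, $\E_\beta$ averages over a table with independent uniform entries.

\begin{lemma}\label{lem:opt}
For large $N$, we have $\E_\beta\E[\OPT]\ge1-5\ep$.
\end{lemma}

Call a matched flexible edge \emph{lucky} if its option is compatible with some dedicated type that arrives, whether earlier or later. Let $X\in[0,1]$ be the number of lucky edges divided by $n$.

\begin{lemma}\label{lem:value}
For every table and every online algorithm, $\E[\ALG]\le0.5537+\E[X]+4\ep$.
\end{lemma}

\begin{lemma}\label{lem:guide}
There is $\gamma>0$, independent of $N$, such that for large $N$ every $(\gamma|E|^2,k)$-guided algorithm has $\E_\beta\E[X]\le7\ep$.
\end{lemma}

\section{An Online Algorithm for Two-Tier Markets}\label{sec:alg}

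In this section and its proofs, $\ep>0$ is a sufficiently small absolute constant and $\eta=\ep^3$. The instance is any $\eta$-two-tier market. Let $C_j$ be the size of pool $j$, and put
\[
t_0=\lceil0.12\,T\rceil,\qquad m_t=(t-t_0)^+/T .
\]
Let $S_t$ be the set of options matched in the first $t$ rounds.

Pool $j$ is \emph{open} in round $t$ if fewer than $(m_t+2\ep)C_j$ flexible arrivals were matched to it before that round. A dedicated type with neighbor $u$ in pool $j$ is \emph{eligible} in round $t$ if the earlier rounds brought no dedicated arrival at $u$ and fewer than $\ep C_j$ dedicated arrivals at pool $j$. Algorithm~\ref{alg:main} releases each pool to flexible arrivals gradually, in a random order.

\begin{algorithm}[h]
\caption{Delayed re-solving}\label{alg:main}
\textbf{Offline Phase:} Order the vertices of each pool uniformly at random.

\textbf{Online Phase:} In round $t$, do the following.
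\begin{enumerate}
\item Match a dedicated arrival if it is eligible and the position of its neighbor in its pool $j$ exceeds $(m_t+4\ep)C_j$. Reject it otherwise.
\item If $t\le t_0$, reject a flexible arrival. If $t>t_0$, solve the following LP over the flexible options in open pools, with a fixed tie-breaking rule:
\begin{equation}\label{eq:lp}
\max_{x\ge0}\ \sum_{(v,j)}g\big((v,j)\mid S_{t-1}\big)\,x_{v,j}
\quad\text{s.t.}\quad\sum_jx_{v,j}\le r_v\ \ \forall v,\qquad\sum_vx_{v,j}\le C_j\ \ \forall j .
\end{equation}
Send a flexible arrival $v$ to pool $j$ with probability $x_{v,j}/r_v$, and match it to the first free vertex there.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is a constant $\eta>0$ such that Algorithm~\ref{alg:main} is $0.58$-competitive on all $\eta$-two-tier instances. It needs no guide, and each round uses polynomial time and at most $|E|+1$ value queries.
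\end{theorem}

\section{Conclusion}

We have answered the second part of Question~\ref{q:main} for two-tier markets and bounded the first. With a subquadratic guide and few online queries, the ratio $(1-1/e)^2$ cannot be raised to $0.554$. On the market class that witnesses this, online queries achieve $0.58$.

Theorem~\ref{thm:hard} does not bound unrestricted algorithms, and we have not determined the optimal guided ratio. The quadratic threshold is the limit of our construction, since the whole table fits in $O(|E|^2)$ bits. We leave open whether the separation holds for guides of every polynomial size, and whether it holds for coverage objectives.

\section{Supplementary Materials}

\subsection{Basic facts about the objective}

The following facts come directly from \eqref{eq:D}.
\begin{enumerate}
\item[(F1)] If $|S|\le s$, and the options in $S$ share one key and are compatible with every $a\in A$, then $D(A,S)=1-b|S|/s-\sigma|A|/s$.
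\item[(F2)] If the options in $S$ have distinct keys and are compatible with no $a\in A$, then $D(A,S)=(1-b/s)^{|S|}(1-\sigma|A|/s)$.
\item[(F3)] If $|A|\ge\Lambda$ or $|S|\ge\Lambda$, then $D(A,S)\le\ep$. Indeed, $Q(S^a)\ge Q(S)$ gives $D(A,S)\le Q(S)(1-\sigma|A|/s)$, and $Q(S)\le e^{-b|S|/s}$.
\item[(F4)] A single flexible option has value $b/(s\Gamma)\le1/n$. By Lemma~\ref{lem:sub}, deleting one from any set therefore costs at most $1/n$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:sub}}

\begin{proof}
Clearly $g_\beta(\emptyset)=0$. Averaging and truncating at a constant both preserve monotone submodularity. Since $1-\max\{\ep,D\}=\min\{1-\ep,1-D^+\}$, it suffices to show that $D^+$ is nonincreasing and supermodular.

For a flexible option $o\notin S$ with key $\kappa$, let $\lambda_o(S)=1/(s/b-|S_\kappa|)$ if $|S_\kappa|<s/b$, and let $\lambda_o(S)=1$ otherwise. Because $s/b$ is an integer, $\lambda_o(S)$ lies in $(0,1]$, is nondecreasing in $S$, and satisfies $Q(S+o)=(1-\lambda_o(S))Q(S)$.

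\emph{Monotonicity.} Adding a dedicated type cannot increase $D$. Adding $o$ lowers $Q(S)$ by $\lambda_o(S)Q(S)$, and lowers each $Q(S^a)$ by at most $\lambda_o(S^a)Q(S^a)\le\lambda_o(S)Q(S^a)$. Hence
\[
D(A,S+o)\le(1-\lambda_o(S))\,D(A,S).
\]
So $D$ does not increase while it is positive, and it stays nonpositive once it is nonpositive. Thus $D^+$ is nonincreasing.

\emph{Supermodularity.} Write $Y=A\cup S$, and take distinct options $o,o'\notin Y$. We need
\[
D^+(Y)+D^+(Y+o+o')\ \ge\ D^+(Y+o)+D^+(Y+o').
\]
If a term on the right is zero, this follows from monotonicity. Otherwise $D(Y)$, $D(Y+o)$ and $D(Y+o')$ are positive. It is then enough to show that
\[
\Delta=D(Y)+D(Y+o+o')-D(Y+o)-D(Y+o')\ge0 .
\]
There are four cases.
\begin{itemize}
\item Both options are dedicated. Then $\Delta=0$.
\item The option $o$ is flexible and $o'=a$ is dedicated. Then $\Delta=\frac\sigma s\big(Q(S^a)-Q((S+o)^a)\big)\ge0$.
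\item Both are flexible with the same key $\kappa$. As $Q(S+o)\ge D(Y+o)>0$, we have $|S_\kappa|+2\le s/b$. In every product of \eqref{eq:D}, the factor of $\kappa$ is therefore affine over the relevant range. So $\Delta=0$.
\item Both are flexible with different keys. Put $\mu=\lambda_o(S)\lambda_{o'}(S)$. The second difference of $Q(S)$ is $\mu Q(S)$. That of $Q(S^a)$ is either $0$ or $\lambda_o(S^a)\lambda_{o'}(S^a)Q(S^a)$, hence at most $\mu Q(S^a)$. So $\Delta\ge\mu D(Y)>0$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}

\begin{proof}
Keep the first $s$ dedicated arrivals and the first $s$ arrivals of each group, or all of them where there are fewer. Let $A$ be the kept dedicated arrivals, and let $n_c$ be the number kept in group $c$. A binomial variable with mean $s$ has variance at most $s$, so its expected shortfall below $s$ is at most $\sqrt s\le\ep s$. Thus
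\[
\Phi=\frac1\Gamma\sum_c\frac{b\,n_c+\sigma|A|}{s}\in[0,1]
\qquad\text{satisfies}\qquad\E[\Phi]\ge1-\ep .
\]
Let $\mathcal E$ be the event that the dedicated arrivals have distinct neighbors and the flexible arrivals have distinct indices. It fails with probability at most $s^2/(2n)+n^2/(2N)$, which is at most $\ep$ for large $N$. Condition on the whole arrival sequence except the symbols, and assume $\mathcal E$.

Give each group the key that lists the symbols of its kept arrivals. Give each kept flexible arrival $v$ the tag $(\beta(a,v))_{a\in A}$. Pad all lists to length $s$ with independent uniform entries. Each kept flexible arrival is adjacent to the resulting pool. By (F1), these options together with $A$ have value at least $\Phi-\ep$.

It remains to respect the capacities. On $\mathcal E$, the symbols and table entries just used are independent and uniform. So each kept flexible arrival goes to a uniform pool, and different groups are independent. The load of a pool is a sum of independent variables in $[0,s]$, with total mean at most $n/P^{2s}=s^2$. Its variance is at most $s^3$, so its expected excess over $s^2$ is at most $s^{3/2}$. Summed over the pools, the expected excess is at most $n/\sqrt s\le\ep n$. The set $A$ occupies at most $s\le\ep n$ further vertices.

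We thus obtain a matching by deleting at most $2\ep n$ flexible options in expectation. By (F4), this costs at most $2\ep$. Therefore $\E_\beta\E[\OPT]\ge\E[\Phi\mathbf 1_{\mathcal E}]-3\ep\ge1-5\ep$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:value}}

\begin{proof}
\emph{Overlap.} Call a flexible edge a \emph{repeat} if an earlier matched edge of its group has the same key. Suppose that group $c$ has $n_c$ matched edges before some round. Their keys contain at most $sn_c$ symbols, and a repeat requires an arrival of group $c$ with one of those symbols. Since $\sum_cn_c\le n$, the round produces a repeat with probability at most
\[
\sum_c\frac sT\cdot\frac{sn_c}{P}\le\frac{\ep n}{T}.
\]
Delete all repeats and all lucky edges. By (F4), this costs at most $\ep+\E[X]$ in expectation.

Let $yn$ be the number of remaining flexible edges, so that $y\in[0,1]$ and a group has $sy$ edges on average. Let $hs$ be the number of matched dedicated edges. By (F2) and convexity, the remaining value is at most
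\begin{equation}\label{eq:typical}
1-(1-b/s)^{sy}(1-\sigma h)^+\ \le\ 1-e^{-by}(1-\sigma h)+\ep .
\end{equation}
Here we used $(1-b/s)^{sy}\ge e^{-by-1/s}\ge e^{-by}-\ep$.

\emph{Blocking.} Let $J_t$ count the flexible arrivals in rounds $t,\dots,T$, and let
\[
\xi=\max_t\Big|\frac{J_t}{n}-\frac{T-t+1}{T}\Big| .
\]
Doob's $L^2$ inequality, applied in reverse time, gives $\E[\xi]\le2/\sqrt n\le\ep$. Let $\phi_t$ be the fraction of $U$ that is free at the start of round $t$. At least $yn-J_t$ vertices are matched by then. So on every sample path,
\[
\frac1T\sum_t\phi_t\ \le\ 1+\xi-\frac1T\sum_{i=1}^T\Big(y-\frac iT\Big)^+\ \le\ 1-\frac{y^2}2+\frac1T+\xi .
\]
Given the past, round $t$ brings a dedicated arrival with a free neighbor with probability $s\phi_t/T$. The number of such arrivals is therefore $\frac sT\sum_t\phi_t+W$, where $W$ is a sum of martingale differences with $\E[W^2]\le s$. Hence $h\le1-y^2/2+\zeta$, where $\zeta=1/T+\xi+|W|/s$ and $\E[\zeta]\le3\ep$.

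\emph{The constant.} The right side of \eqref{eq:typical} is now at most $1-\psi(y)+\sigma\zeta+\ep$, where
\[
\psi(y)=e^{-0.55y}\,(0.55+0.225y^2).
\]
The derivative of $\psi$ has the sign of $0.45y-0.3025-0.12375y^2$. This expression increases on $[0,1]$ and changes sign between $0.89$ and $0.8902$. Consequently
\[
\min_{y\in[0,1]}\psi(y)\ \ge\ e^{-0.55\cdot0.8902}\,(0.55+0.225\cdot0.89^2)>0.4463 .
\]
The error terms sum to $\ep+3\sigma\ep+\ep\le4\ep$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guide}}

\begin{proof}
Fix the online phase. Let $\chi(w,\beta)$ be the expectation of $X$ when it runs with guide $w$ and table $\beta$. Whatever the offline phase does, $\E[X]\le\max_w\chi(w,\beta)$. We first study one fixed string $w$.

\emph{What a run reads.} Consider a query whose options have dedicated part $A$ and group parts $S(c)$. Say that the query \emph{inspects} the options of $S(c)$ if $|A|<\Lambda$ and $|S(c)|<\Lambda$. By (F3), the answer depends on $\beta$ only through the compatibility of inspected options with members of $A$.

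We can thus simulate a run by reading only those entries. To compute $X$, we also read $\beta(a,v)$ whenever both $a$ and $v$ arrive. Put $q=kT\Gamma\Lambda^2+T^2$, which does not depend on $N$. A run reads at most $q$ entries and inspects at most $q$ options.

\emph{Many runs.} Perform
\[
R=\lfloor\ep|V_D||V_F|/(sq)\rfloor
\]
runs with the same $w$ and the same random table, using fresh arrivals and coins each time. Let $X_1,\dots,X_R$ be their values of $X$. Condition on the arrivals, coins and entries read in the runs before run $r$. The unread entries are still independent and uniform. We claim that the conditional expectation of $X_r$ is at most $3\ep$.

Fix distinct rounds $t,t'$ of run $r$. With probability $ns/T^2$, round $t$ brings a flexible type $v$ and round $t'$ brings a dedicated type $a$. Condition on this event. Then $(a,v)$ is uniform on $V_D\times V_F$, and independent of the table, the coins and the other rounds. If round $t$ matches an edge compatible with $a$, then one of three events occurs.
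\begin{enumerate}
\item[(i)] An earlier run read $\beta(a,v)$. This has probability at most $Rq/(|V_D||V_F|)\le\ep/s$.
\item[(ii)] The current run inspected an option of $v$ before round $t$. Those inspections are independent of $v$, so this has probability at most $q/|V_F|$. For large $N$ that is at most $\ep/s$.
\item[(iii)] Neither (i) nor (ii) holds, and the edge is compatible with $a$.
\end{enumerate}

To bound (iii), fix the arrivals, the coins and all entries except $\beta(a,v)$. Assume that (i) fails, so that $\beta(a,v)$ is uniform. Consider a reference run in which no option of $v$ is compatible with $a$, and all other compatibilities are unchanged. By Lemma~\ref{lem:sub}, its objective is valid. The real and reference runs agree until an option of $v$ is first inspected, so (ii) holds in both or in neither.

Suppose that it holds in neither. All options of $v$ belong to one group. So in round $t$, the reference run inspects at most $k\Lambda$ of them and matches at most one more. Their tags contain at most $s(k\Lambda+1)$ symbols. If $\beta(a,v)$ is not among these symbols, the two runs agree through round $t$, and no edge compatible with $a$ is matched in that round. Thus (iii) has probability at most $s(k\Lambda+1)/P\le\ep/s$.

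Summing over $t$ and $t'$, the conditional expectation of $X_r$ is at most
\[
\frac1n\cdot T^2\cdot\frac{ns}{T^2}\cdot\frac{3\ep}s=3\ep,
\]
as claimed.

\emph{All guides at once.} Since $e^x\le1+2x$ on $[0,1]$, the claim gives $\E[\exp(\sum_rX_r)]\le e^{6\ep R}$. Given $\beta$, the sum $\sum_rX_r$ has mean $R\chi(w,\beta)$. Jensen's inequality yields $\E_\beta[e^{R\chi(w,\beta)}]\le e^{6\ep R}$. There are fewer than $2^{B+1}$ strings of at most $B$ bits, so
\[
\E_\beta\Big[\max_w\chi(w,\beta)\Big]\ \le\ \frac1R\ln\sum_w\E_\beta\big[e^{R\chi(w,\beta)}\big]\ \le\ 6\ep+\frac{B+1}R .
\]
Finally, $R=\Theta(N^2)=\Theta(|E|^2)$. For a small enough $\gamma>0$ and large $N$, the choice $B=\gamma|E|^2$ makes the last term at most $\ep$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The numbers $s$ and $\Lambda$ depend only on $\eta$, and $P=O_\eta(k)$. Hence $n\le(2k)^d$ for some $d=d(\eta)$. For large $N$, Lemmas~\ref{lem:opt}--\ref{lem:guide} and $\ep\le10^{-5}$ give
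\[
\E_\beta\E[\ALG]\ \le\ 0.5537+11\ep\ <\ 0.554\,(1-5\ep)\ \le\ 0.554\,\E_\beta\E[\OPT].
\]
So some table satisfies $\E[\ALG]<0.554\,\E[\OPT]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Take $\delta=1/(2d)$ and any $k\ge2$, so that $|U|^\delta\le\sqrt{2k}\le k$. Choose $T$ as large as desired, and then let $|E|\to\infty$. This proves (a).

For (b), draw the random choices in advance and store the resulting decision table as the guide. It has $T2^n|V|\lceil\log_2(n+1)\rceil$ bits. This is $O(|E|)$ for fixed $n$ and $T$, and no online queries are needed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

We return to the notation of Section~\ref{sec:alg}. Note that $T\ge|U|\ge\ep^{-3}$. For $t>t_0$, let $Z_t$ be the expected optimal value of \eqref{eq:lp}. The LP is determined by the first $t-1$ rounds. Define
\[
L_t=\frac1T\sum_{t_0<i\le t}Z_i,\qquad
w_t=\E\Big[\sum_{a\text{ eligible in round }t}r_a\,g(a\mid S_{t-1})\Big].
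\]
The sequence $(w_t)$ is nonincreasing, because both the eligible set and the marginal values can only shrink.

\begin{lemma}\label{lem:gain}
Algorithm~\ref{alg:main} always finds the free vertex it needs, and
\[
\E[\ALG]\ \ge\ L_T+\frac1T\sum_{t=1}^T(1-m_t-5\ep)\,w_t .
\]
\end{lemma}

\begin{proof}
Suppose that a flexible arrival is sent to pool $j$ in round $t$. The pool holds fewer than $(m_t+2\ep)C_j$ flexible edges and fewer than $\ep C_j+1$ dedicated edges. Its first free position is therefore at most $(m_t+3\ep)C_j+2\le(m_t+4\ep)C_j\le C_j$. As $m_t$ is nondecreasing, no flexible edge lies beyond position $(m_t+4\ep)C_j$ in round $t$. So every accepted dedicated arrival also has a free neighbor.

The expected gain from a flexible arrival in round $t>t_0$ is exactly $Z_t/T$.

For dedicated arrivals, note that $S_{t-1}$ and the eligible set depend on the random orders only through the positions of vertices that have received an eligible arrival. Condition on those positions and on the earlier arrivals and routing coins. If $a$ is eligible, then fewer than $\ep C_j$ positions of its pool $j$ have been revealed, and the position of its neighbor is uniform among the rest. An arrival of $a$ is thus accepted with probability at least $1-m_t-5\ep$. Summing the gains over all rounds proves the lemma.
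\end{proof}

\begin{lemma}\label{lem:bench}
For every $t>t_0$,
\[
(1-4\ep)\,\E[\OPT]\ \le\ L_{t-1}+Z_t+\Psi_t,
\qquad\text{where}\quad\Psi_t=\frac1T\sum_{i<t}w_i+\frac{T-t+1}T\,w_t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ record the rounds and types of all dedicated arrivals, and let $H$ be the set of these types. Form a shadow sequence with the same $\mathcal D$ by redrawing every other round independently, conditioned on not being dedicated. It has the same law as the real sequence. Let $O$ be the set of flexible options in an optimal matching for the shadow sequence. Then
\[
\E[g(O)]\le\E[\OPT]\le\E[g(H\cup O)].
\]
Given $\mathcal D$, the set $O$ is independent of the algorithm's run. A round is dedicated with probability at most $\eta|U|/T\le\eta$. So conditioning on $\mathcal D$ raises each flexible arrival probability by a factor of at most $1/(1-\eta)$.

Let $O'\subseteq O$ consist of the options whose pool is open in round $t$. Let $H'\subseteq H$ consist of the types that arrived while eligible.

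\emph{Passing from $O$ to $O'$.} Condition on $\mathcal D$ and $O$. Given the past, each round after $t_0$ sends a flexible arrival to pool $j$ with probability at most $C_j/((1-\eta)T)$. Over the rounds before $t$, these probabilities sum to at most $(m_t+\ep)C_j\le C_j$. The load differs from this sum by a martingale of variance at most $C_j$. By Chebyshev's inequality, pool $j$ is closed with probability at most $1/(\ep^2C_j)\le\ep$.

List $O$ as $o_1,o_2,\dots$. Submodularity gives $g(O')\ge\sum_{o_i\in O'}g(o_i\mid\{o_1,\dots,o_{i-1}\})$. Hence $\E[g(O)-g(O')]\le\ep\,\E[g(O)]\le\ep\,\E[\OPT]$.

\emph{Passing from $H$ to $H'$.} Let $a_i$ be the dedicated arrival of round $i$, if any, and let $H_{>i}$ be the set of later ones. Then $g(H)=\sum_ig(a_i\mid H_{>i})$, and $g(H')$ is at least the same sum restricted to eligible arrivals. Given $a_i$, eligibility depends only on earlier rounds. By Markov's inequality it fails with probability at most $\eta+\eta/\ep\le\ep$. So $\E[g(H')]\ge(1-\ep)\E[g(H)]$. The edges of $H'$ form a matching, so $\E[g(H')]\le\E[\OPT]$. It follows that $\E[g(H)-g(H')]\le2\ep\,\E[\OPT]$.

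By submodularity, $g(H\cup O)-g(H'\cup O')$ is at most the sum of these two losses. Therefore
\begin{equation}\label{eq:trim}
(1-3\ep)\,\E[\OPT]\ \le\ \E[g(H'\cup O')]\ \le\ \E\Big[g(S_{t-1})+\sum_{a\in H'}g(a\mid S_{t-1})+\sum_{o\in O'}g(o\mid S_{t-1})\Big].
\end{equation}

\emph{Bounding the right side.} We split it into four parts.
\begin{itemize}
\item Flexible gains contribute $L_{t-1}$ to $\E[g(S_{t-1})]$.
\item Consider an eligible arrival $a$ in a round $i<t$. If it is accepted, it contributes $g(a\mid S_{i-1})$ to $g(S_{t-1})$ and nothing to the sum over $H'$. If it is rejected, it contributes $g(a\mid S_{t-1})\le g(a\mid S_{i-1})$ to that sum. Round $i$ thus contributes at most $w_i/T$ in expectation.
\item A type that is eligible in a round $i\ge t$ is also eligible in round $t$, and the arrival of round $i$ is independent of the first $t-1$ rounds. Round $i$ thus contributes at most $w_t/T$.
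\item Set $x_o=(1-\eta)\Pr[o\in O\mid\mathcal D]$ for the options in open pools. This vector is feasible for \eqref{eq:lp}. By conditional independence, the sum over $O'$ has expectation at most $Z_t/(1-\eta)$.
\end{itemize}
Multiplying \eqref{eq:trim} by $1-\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The bounds on time and queries are immediate. Put $K=(1-4\ep)\E[\OPT]$, $y=0.88$ and $\omega_t=\frac1T(1-\frac1T)^{T-t}$. For $t>t_0$, Lemma~\ref{lem:bench} gives
\[
L_t\ \ge\ \Big(1-\frac1T\Big)L_{t-1}+\frac{K-\Psi_t}{T}.
\]
Unrolling this recurrence and applying Lemma~\ref{lem:gain}, we obtain
\begin{equation}\label{eq:final}
\E[\ALG]\ \ge\ K\sum_{t>t_0}\omega_t+\Big[\frac1T\sum_{t=1}^T(1-m_t-5\ep)w_t-\sum_{t>t_0}\omega_t\Psi_t\Big].
\end{equation}
Here $\sum_{t>t_0}\omega_t=1-e^{-y}+O(1/T)$ and $1-e^{-y}>0.585$. For small $\ep$, it therefore suffices to show that the bracket is nonnegative.

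The bracket is linear in $(w_t)$. A nonnegative nonincreasing sequence is a nonnegative combination of steps, so we may assume that $w_t=\mathbf 1[t\le t_1]$ for some $t_1\in[T]$. Then $\Psi_t=1$ for $t\le t_1$, and $\Psi_t=t_1/T$ for $t>t_1$.

If $t_1\le t_0$, the bracket equals $\frac{t_1}T\big(1-5\ep-\sum_{t>t_0}\omega_t\big)$, which is positive.

If $t_1>t_0$, put $\tau=1-t_1/T\in[0,y]$. Up to $O(\ep)$, uniformly in $\tau$, the two sums in the bracket equal
\[
1-\tau-\frac{(y-\tau)^2}2
\qquad\text{and}\qquad
e^{-\tau}-e^{-y}+(1-\tau)(1-e^{-\tau}).
\]
Their difference is $e^{-y}-\theta(\tau)$, where $\theta(\tau)=\tau e^{-\tau}+(y-\tau)^2/2$. For $\tau\le0.6$, the inequality $e^{-\tau}\le1-\tau+\tau^2/2$ gives
\[
\theta(\tau)\le0.3872+0.12\tau-0.2\tau^2\le0.4052 .
\]
For $\tau\ge0.6$, we have $\theta(\tau)\le1/e+0.28^2/2<0.4071$. Since $e^{-y}>0.4147$, the bracket is at least $0.007-O(\ep)$, which is positive for small $\ep$. By \eqref{eq:final}, $\E[\ALG]\ge0.58\,\E[\OPT]$.
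\end{proof}

\end{document}
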